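\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\dx}{\,\mathrm dx}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\setlist[enumerate]{label=\textup{(\alph*)}}

\begin{document}

\title[A multiplier rule with prescribed coefficients]{A multiplier rule with prescribed coefficients for semilinear elliptic control problems with Lipschitz nonlinearities and convex control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

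\subjclass[2020]{Primary 49K20; Secondary 49J52, 35J25, 35B60}
\keywords{Nonsmooth semilinear elliptic equation, Bouligand generalized differential, Dini derivative, control constraint, strong stationarity, unique continuation}

\begin{abstract}
We study a tracking problem with distributed and boundary controls for a semilinear Robin problem in a planar Lipschitz domain. The nonlinearity is nondecreasing and locally Lipschitz, and the admissible set is closed and convex. Without a constraint qualification, we prove a multiplier rule in which the coefficient of the adjoint equation lies between two Dini derivatives of the nonlinearity. Its position between them can be prescribed in advance wherever the adjoint state violates the sign condition of strong stationarity. For directionally differentiable nonlinearities, we obtain an exact dual formula for the rate of steepest descent at every admissible control, and hence a characterization of B-stationarity. For box constraints, the sign condition can fail only where the biactive set cuts off the inactive controls. For one kink and upper bounds that are not active everywhere, we determine exactly which B-stationary controls can fail to be strongly stationary for some distributed target, under an additional hypothesis on the bounds that cannot be dropped.
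\end{abstract}

\maketitle

\section{Introduction}

First-order conditions for the optimal control of nonsmooth partial differential equations come in several strengths. Regularization leads to C-stationarity, where the coefficient of the adjoint equation is some element of Clarke's generalized gradient; see \cite{Barbu,CCMW,Tiba}. B-stationarity states that there is no admissible direction of descent, but it involves no multipliers. Strong stationarity adds a sign condition on the adjoint state to C-stationarity and implies B-stationarity. It is necessary for optimality when the control is distributed and unconstrained \cite{CCMW}. With control constraints, it has been derived under constraint qualifications that restrict the size or position of the active set \cite{Betz,Betz2,DHPV}. For the obstacle problem, such results and counterexamples are due to Wachsmuth \cite{Wachsmuth}.

Our starting point is the work of Nhu and Son \cite{NS}, who consider a piecewise $C^1$ nonlinearity $d$ with one kink $\bar t$ and upper bounds $u\le u_b$, $v\le v_b$ on the distributed and boundary controls. Their main result \cite[Thm.~2.2]{NS} attaches an adjoint state and a nonnegative $L^2$ multiplier to the left Bouligand generalized derivative of the control-to-state operator. Unless the bounds are active everywhere, it does the same for the right one. They deduce that a minimizer $(\bar u,\bar v)$ with state $\bar y$ is strongly stationary if
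\begin{equation}\label{eq:oldCQ}
\bigl|\{\bar y=\bar t\}\cap\overline{\{\bar u=u_b\}}\bigr|=0,
\end{equation}
and they leave bilateral constraints to later work.

In this paper, $d$ is any nondecreasing locally Lipschitz function and the admissible set is any closed convex set. Theorem~\ref{thm:main} provides an adjoint state for every measurable way of interpolating between left and right Dini derivatives of $d$. In the setting of \cite{NS}, it covers all Bouligand generalized derivatives and bounds the additional multiplier pointwise by the adjoint state. The theorem also applies at controls that are not stationary. There it produces directions of descent and, if $d$ is directionally differentiable, the exact rate of steepest descent. In that case our conditions are equivalent to B-stationarity, whereas those of \cite[Thm.~2.2]{NS} are not (Example~\ref{ex:two}).

We then apply the rule to strong stationarity. For box constraints, Theorem~\ref{thm:local} replaces \eqref{eq:oldCQ} by a topological condition that allows a biactive set of positive measure. For the problem of \cite{NS}, Corollary~\ref{cor:exact} gives the weakest condition that is independent of the distributed target, in the spirit of Gould and Tolle \cite{GouldTolle}. It requires that the bounds are not active everywhere, and that either the constant state $\bar t$ is admissible or $\{u_b=d(\bar t)\}$ is open up to a null set.

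The proof of the rule uses neither a regularization nor sequences of G\^ateaux points. We couple the adjoint equation, a projected gradient step and the difference quotients of $d$ in one fixed point problem. Several ideas have precedents. For finite-dimensional complementarity constraints, B-stationarity is described by one multiplier for each branch \cite{ScheelScholtes}, and Harder \cite{Harder} showed that one may prescribe which multiplier vanishes where the strong sign condition fails. This is the closest analogue of our rule. Harder and Wachsmuth \cite{HW} derived M-stationarity in Lebesgue spaces from multipliers indexed by measurable subsets of the biactive set. Adjoint inclusions built on difference quotients and fixed point theorems occur in Sussmann's maximum principle for ordinary differential equations \cite{Sussmann}. An observability property serves as a constraint qualification for a bilevel problem in \cite{CDJ}, and unique continuation plays a similar role here.

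Section~\ref{sec:main} contains the setting and the results. Section~\ref{sec:state} collects properties of the state equation and its linearizations. The proofs and two examples are given in Section~\ref{sec:proofs}. After the conclusions, an appendix proves the unique continuation property that we need.

\section{Problem statement, assumptions, notation, and main results}\label{sec:main}

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain with boundary $\Gamma$. We minimize
\begin{equation}\label{eq:P}\tag{P}
J(u,v)=\tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\tfrac\alpha2\|y-y_\Gamma\|_{L^2(\Gamma)}^2
+\tfrac{\kappa_\Omega}2\|u\|_{L^2(\Omega)}^2+\tfrac{\kappa_\Gamma}2\|v\|_{L^2(\Gamma)}^2
\end{equation}
over $(u,v)\in U_{ad}$, where $y=S(u,v)$ is the weak solution of
\[
-\Delta y+d(y)=u\quad\text{in }\Omega,\qquad \partial_\nu y+by=v\quad\text{on }\Gamma.
\]
The following assumptions are always in force.
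\begin{itemize}
\item[(A1)] $\alpha\ge0$, $\kappa_\Omega,\kappa_\Gamma>0$, $y_\Omega\in L^2(\Omega)$, $y_\Gamma\in L^2(\Gamma)$, and $b\in L^\infty(\Gamma)$ has a positive lower bound.
\item[(A2)] $d:\R\to\R$ is nondecreasing and locally Lipschitz.
\item[(A3)] $U_{ad}\subset L^2(\Omega)\times L^2(\Gamma)$ is nonempty, closed and convex.
\end{itemize}
The next three are used only where stated. The problem of \cite{NS} is the case (K), (U).
\begin{itemize}
\item[(K)] $d=d_1$ on $(-\infty,\bar t]$ and $d=d_2$ on $[\bar t,\infty)$, where $d_1,d_2$ are $C^1$ and $\beta:=d_2'(\bar t)-d_1'(\bar t)\ne0$.
\item[(B)] $U_{ad}=\{w=(u,v):\underline w\le w\le w_b\}$ with measurable bounds, which may coincide or be infinite.
\item[(U)] $U_{ad}=\{w: w\le w_b=(u_b,v_b)\}$, where each of $u_b,v_b$ is square integrable or identically $+\infty$.
\end{itemize}

\medskip\noindent\emph{Notation.}
Let $m$ be the measure on $\Ob$ given by Lebesgue measure $|\cdot|$ in $\Omega$ and arc length on $\Gamma$. We regard controls as elements of $H:=L^2(\Ob,m)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The function $\kappa$ equals $\kappa_\Omega$ in $\Omega$ and $\kappa_\Gamma$ on $\Gamma$. Functions defined only in $\Omega$ are extended by zero to $\Gamma$. The term ``a.e.'' refers to $m$, and open sets and neighborhoods are relative to $\Ob$. For measurable $E\subset\Ob$, the closed set $\supp E$ consists of the points all of whose neighborhoods meet $E$ in positive measure. It contains almost every point of $E$. We write $t^\pm=\max\{\pm t,0\}$.

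For $0\le a\in L^\infty(\Omega)$ and $\xi=(f,h)\in H$, let $z=G_a\xi$ be the weak solution of
\[
-\Delta z+az=f\quad\text{in }\Omega,\qquad\partial_\nu z+bz=h\quad\text{on }\Gamma.
\]
We also write this as $L_az=\xi$.

Fix $\bar w=(\bar u,\bar v)\in U_{ad}$, not necessarily optimal, and put $\bar y=S(\bar w)$. Let $T$ be the closure of $\R_+(U_{ad}-\bar w)$, let $\Pi_T$ be the projection onto $T$, and let $N$ be the polar cone of $T$, that is, the normal cone to $U_{ad}$ at $\bar w$. Set
\[
J'(\xi):=\liminf_{\rho\to0^+}\frac{J(\bar w+\rho\xi)-J(\bar w)}\rho,\qquad
\sigma:=\sup\{-J'(\xi):\xi\in T,\ \|\xi\|\le1\}.
\]
The number $\sigma\ge0$ is the rate of steepest descent, and $\bar w$ is \emph{B-stationary} if $\sigma=0$. Since $J$ is locally Lipschitz, local minimizers are B-stationary.

Let $\Lambda$ be a Lipschitz constant of $d$ on $[\min\bar y-1,\max\bar y+1]$. For $a$ in
$K:=\{a\in L^2(\Omega):0\le a\le\Lambda\}$ we define
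\[
\bar g:=(\bar y-y_\Omega,\alpha(\bar y-y_\Gamma)),\qquad p_a:=G_a\bar g,\qquad \xi_a:=\Pi_T(-p_a-\kappa\bar w).
\]
Thus $\xi_a=0$ if and only if $-p_a-\kappa\bar w\in N$.

Let $D_-d\le D^-d$ be the lower and upper left Dini derivatives of $d$, and let $D_+d\le D^+d$ be the right ones. For $p\in C(\Ob)$ we define functions on $\Omega$ by
\[
(\ell_p,r_p):=\begin{cases}(D^-d(\bar y),\,D_+d(\bar y))&\text{where }p\ge0,\\ (D_-d(\bar y),\,D^+d(\bar y))&\text{where }p<0.\end{cases}
\]
Both equal $d'(\bar y)$ outside
\[
M:=\{x\in\Omega: d\text{ is not differentiable at }\bar y(x)\}.
\]
Let $\Theta$ be the set of measurable functions $\theta:\Omega\to[0,1]$. If $d$ is directionally differentiable, then $\ell_p$ and $r_p$ are its one-sided derivatives at $\bar y$. In that case we write $\ell$, $r$ and $a_\theta:=(1-\theta)\ell+\theta r$.

\begin{definition}
Let $\mathcal A$ be the set of all $a\in K$ such that, with $p=p_a$,
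\begin{equation}\label{eq:between}
\min\{\ell_p,r_p\}\le a\le\max\{\ell_p,r_p\}\quad\text{a.e. in }\Omega.
\end{equation}
For $\theta\in\Theta$, let $\mathcal A_\theta$ be the set of all $a\in\mathcal A$ that also satisfy
\begin{equation}\label{eq:prescribed}
a=(1-\theta)\ell_p+\theta r_p\quad\text{a.e. in }\{p\,(r_p-\ell_p)>0\}.
\end{equation}
We call $p_a$ an \emph{adjoint state} if $a\in\mathcal A$ and $\xi_a=0$. The \emph{sign condition} is the inequality $p\,(r_p-\ell_p)\le0$. For directionally differentiable $d$, the control $\bar w$ is \emph{strongly stationary} if some adjoint state satisfies the sign condition a.e.\ in $\Omega$.
\end{definition}

Under (K), the sign condition reads $\beta p\le0$ in $M$. Under (K) and (U), strong stationarity is the system of \cite[Thm.~2.5]{NS}.

Our main result is the following. All proofs are given in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
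Assume \textup{(A1)--(A3)} and let $\bar w\in U_{ad}$.
\begin{enumerate}
\item For every $\theta\in\Theta$ there is $a\in\mathcal A_\theta$ with $J'(\xi_a)\le-\|\xi_a\|^2$.
\item If $\bar w$ is B-stationary, in particular if it is a local minimizer, then for every $\theta\in\Theta$ there is an adjoint state $p_a$ with $a\in\mathcal A_\theta$.
\item If $d$ is directionally differentiable, then
\begin{equation}\label{eq:slope}
\sigma=\sup_{\theta\in\Theta}\ \inf_{a\in\mathcal A_\theta}\|\xi_a\|,
\end{equation}
and the conclusion of \textup{(b)} is equivalent to B-stationarity.
\end{enumerate}
\end{theorem}

The interval in \eqref{eq:between} is contained in Clarke's generalized gradient of $d$ at $\bar y(x)$. Unlike that gradient, it is a singleton at every point of differentiability. For one kink, the rule takes the following form.

\begin{corollary}\label{cor:mu}
Assume \textup{(K)}. Then $\bar w$ is B-stationary if and only if, for every $\theta\in\Theta$, there are $p\in H^1(\Omega)\cap C(\Ob)$, $\mu\in L^\infty(\Omega)$ and $\zeta\in N$ with
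\begin{gather}
L_{a_\theta}p=\bar g+\mu,\qquad p+\kappa\bar w+\zeta=0,\label{eq:mu1}\\
-\theta\,(\beta p)^-\1_M\le\mu\le(1-\theta)(\beta p)^-\1_M.\label{eq:mu2}
\end{gather}
\end{corollary}

\begin{remark}
By \cite[Prop.~3.10]{NS}, every Bouligand generalized derivative of $S$ at $\bar w$ is one of the operators $G_{a_\theta}$. Under (U), the choices $\theta\equiv0$, $\mu=|\beta|\mu_-$ and $\theta\equiv1$, $\mu=-|\beta|\mu_+$ give the two systems of \cite[Thm.~2.2]{NS}. They give them without the restriction $\bar w\ne w_b$ and with the new bound $|\beta|\mu\le (\beta p)^-$ for each of the multipliers $\mu=\mu_\pm$ and its own adjoint state $p$.
\end{remark}

We next locate the possible violations of the sign condition. Under (B), let
\[
I:=\{\underline w<\bar w<w_b\}\subset\Ob,\qquad\Sigma:=\supp(M\setminus I).
\]
Thus $I$ is the inactive set and $M\setminus I$ is the biactive set. Let $I^*$ be the union of $I$ and of all components $O$ of $\Ob\setminus\Sigma$ with $m(O\cap I)>0$. We call
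$R:=\supp I^*$ the \emph{accessible set}.

\begin{theorem}\label{thm:local}
Assume \textup{(B)} and let $\bar w$ be B-stationary.
\begin{enumerate}
\item All adjoint states coincide on $R$ and satisfy the sign condition a.e.\ in $R\cap\Omega$. If
\begin{equation}\label{eq:CQ}
|M\setminus R|=0,
\end{equation}
the adjoint state is unique and satisfies the sign condition a.e.\ in $\Omega$.
\item Under \textup{(K)}, each adjoint state satisfies $\beta p\le0$ at every point of $R\cap\supp M$.
\end{enumerate}
\end{theorem}

In the setting of \cite{NS}, condition \eqref{eq:oldCQ} gives $|M\setminus I|=0$ and hence \eqref{eq:CQ}. But \eqref{eq:CQ} also holds whenever $\Ob\setminus\Sigma$ is dense, connected and meets $I$ in positive measure. The set $I$ may lie entirely in $\Gamma$, so pure boundary control is included.

Now assume (K) and (U). The control $w^\circ:=(d(\bar t),b\bar t)$ produces the constant state $\bar t$. Let $P$ be the largest open set in which $\bar y=\bar t$ and $\bar w=w_b$ a.e. Thus $P=\emptyset$ means that the biactive set contains no disc, even up to a null set. We consider two alternative hypotheses on the bounds:
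\begin{itemize}
\item[(H1)] $w^\circ\in U_{ad}$;
\item[(H2)] $\{u_b=d(\bar t)\}$ differs from an open subset of $\Omega$ by a null set.
\end{itemize}
For instance, (H2) holds for every constant $u_b$.

\begin{theorem}\label{thm:strong}
Assume \textup{(K)} and \textup{(U)}, and let $\bar w$ be B-stationary.
\begin{enumerate}
\item If $d(\bar t)\ge0$ and $\bar w\ne w_b$, then $\bar w$ is strongly stationary.
\item If $d(\bar t)<0$ and $P\ne\emptyset$, there is a target in $L^2(\Omega)$, equal to $y_\Omega$ outside a disc in $P$, for which $\bar w$ is B-stationary but not strongly stationary.
\item Under \textup{(H1)} or \textup{(H2)}, one has $|M\setminus(R\cup P)|=0$. Hence every adjoint state satisfies the sign condition a.e.\ in $\Omega\setminus P$.
\item Assume \textup{(H1)}, $\beta(y_\Omega-\bar t)\ge0$ a.e.\ in $\{u_b=d(\bar t)\}$, and $\alpha\beta(y_\Gamma-\bar t)\ge0$ a.e.\ on $\{v_b=b\bar t\}$. Then $\bar w$ is strongly stationary.
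\end{enumerate}
\end{theorem}

Since $P$ does not depend on $y_\Omega$, parts (a)--(c) give at once:

\begin{corollary}\label{cor:exact}
Assume \textup{(K)}, \textup{(U)}, and one of \textup{(H1)}, \textup{(H2)}. For a B-stationary control $\bar w\ne w_b$, the following are equivalent.
\begin{enumerate}
\item $\bar w$ is strongly stationary for every $y_\Omega\in L^2(\Omega)$ for which it is B-stationary.
\item $d(\bar t)\ge0$ or $P=\emptyset$.
\end{enumerate}
\end{corollary}

Example~\ref{ex:fail} shows that strong stationarity can fail at a unique global minimizer, and that the corollary is false if neither (H1) nor (H2) is assumed.

\section{The control-to-state operator and its linearizations}\label{sec:state}

Put $Y:=H^1(\Omega)\cap C(\Ob)$. We use the following standard facts; see \cite[Thm.~4.7]{Tr}, \cite[Thm.~3.1]{Casas} and \cite[(3.1), (3.2)]{NS}. The operator $S:H\to Y$ is well defined, $G_0:H\to C(\Ob)$ is compact, and
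\begin{equation}\label{eq:apriori}
\|G_a\xi\|_{H^1(\Omega)}+\|G_a\xi\|_\infty\le C_0\|\xi\|
\end{equation}
with $C_0$ independent of $a\ge0$. Since $S(w)-S(w')=G_a(w-w')$, where $a\ge0$ is a difference quotient of $d$, the operator $S$ is globally Lipschitz.

The range $\mathcal D$ of $G_a$ does not depend on $a$ and lies in $H^2_{\rm loc}(\Omega)$. For $z\in\mathcal D$ and $t\in\R$ one has, by \cite[Lem.~5.1]{NS},
\begin{equation}\label{eq:level}
\Delta z=0\quad\text{a.e. in }\Omega\cap\{z=t\}.
\end{equation}
In particular, (K) implies $\bar u=d(\bar t)$ a.e.\ in $M$.

\subsection{Continuity properties and an increment formula}

We give $K$ the weak topology of $L^2(\Omega)$, in which it is compact and metrizable.

\begin{lemma}\label{lem:cont}
The maps $a\mapsto p_a\in C(\Ob)$ and $a\mapsto\xi_a\in H$ are continuous on $K$. Moreover,
\begin{equation}\label{eq:compare}
\|p_{a'}-p_a\|_\infty\le C_0\Lambda\|p_a\|_{L^2(\Omega)}\qquad(a,a'\in K).
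\end{equation}
\end{lemma}

\begin{proof}
Let $a_k\rightharpoonup a$. The functions $p_{a_k}=G_0(\bar g-a_kp_{a_k})$ are relatively compact in $C(\Ob)$. Each accumulation point $p$ satisfies $p=G_0(\bar g-ap)$, so $p=p_a$. The continuity of $\xi_a$ follows. Finally, $p_{a'}-p_a=G_{a'}((a-a')p_a)$, and \eqref{eq:apriori} gives \eqref{eq:compare}.
\end{proof}

\begin{lemma}\label{lem:incr}
Let $a\in K$, $\xi\in H$ and $z=S(\bar w+\xi)-\bar y$. Then
\begin{equation}\label{eq:incr}
J(\bar w+\xi)-J(\bar w)=(p_a+\kappa\bar w,\xi)-\int_\Omega p_a\,[d(\bar y+z)-d(\bar y)-az]\dx+\mathcal Q(\xi),
\end{equation}
where $\frac12(\kappa\xi,\xi)\le\mathcal Q(\xi)\le C\|\xi\|^2$.

If $d$ is directionally differentiable, so are $S:H\to C(\Ob)$ and $J$. The derivative $\delta=S'(\bar w;\xi)$ solves $L_0\delta+r\delta^+-\ell\delta^-=\xi$. For $\vartheta\in\Theta$ and $a=a_\vartheta$,
\begin{equation}\label{eq:dir}
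J'(\xi)=(p_a+\kappa\bar w,\xi)-\int_\Omega p_a\,(r-\ell)\,[(1-\vartheta)\delta^++\vartheta\delta^-]\dx.
\end{equation}
\end{lemma}

\begin{proof}
Expanding the squares gives $J(\bar w+\xi)-J(\bar w)=(\bar g,z)+(\kappa\bar w,\xi)+\mathcal Q(\xi)$ with
$2\mathcal Q(\xi)=\|z\|_{L^2(\Omega)}^2+\alpha\|z\|_{L^2(\Gamma)}^2+(\kappa\xi,\xi)$. Now $(\bar g,z)=(p_a,L_az)$ and $L_az=\xi-\1_\Omega[d(\bar y+z)-d(\bar y)-az]$. This proves \eqref{eq:incr}.

The quotients $\delta_\rho=(S(\bar w+\rho\xi)-\bar y)/\rho$ are uniformly bounded and satisfy
\[
\delta_\rho=G_0\bigl(\xi-\1_\Omega[d(\bar y+\rho\delta_\rho)-d(\bar y)]/\rho\bigr).
\]
They are therefore relatively compact in $C(\Ob)$ as $\rho\to0^+$. By dominated convergence, each accumulation point solves the stated equation. Its solution is unique because $t\mapsto rt^+-\ell t^-$ is nondecreasing. Applying \eqref{eq:incr} to $\rho\xi$, dividing by $\rho$ and letting $\rho\to0^+$ gives \eqref{eq:dir}.
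\end{proof}

\subsection{Maximum principles and unique continuation}

Let $0\le a\in L^\infty(\Omega)$. Extend $a$ by zero to a disc containing $\Ob$, and solve $-\Delta h+ah=0$ there with boundary value $1$. The solution $h_a$ is $C^1$ by elliptic regularity and positive by the strong maximum principle.

\begin{lemma}\label{lem:max}
Let $q\in\mathcal D$ and let $O\subset\Ob$ be open.
\begin{enumerate}
\item If $L_aq\ge0$ a.e.\ in $O$ and $q\ge0$ on $\overline O\setminus O$, then $q\ge0$ in $O$.
\item If $L_aq\ge0$ a.e.\ in $\Ob$ and $m(\{q=0\})>0$, then $q\equiv0$.
\item If $O$ is connected, $L_aq=0$ a.e.\ in $O$ and $m(O\cap\{q=0\})>0$, then $q=0$ in $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\varepsilon>0$, the function $\varphi=\1_O(q+\varepsilon)^-$ has compact support in $O$ and belongs to $H^1(\Omega)$. Testing with it gives $\int_\Omega|\nabla\varphi|^2+\int_\Gamma b\varphi^2\le0$, so $\varphi=0$.

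(b) By (a), $q\ge0$. Testing with $1/(q+\varepsilon)$ gives
\[
\int_\Omega|\nabla\log(1+q/\varepsilon)|^2\le\int_\Omega a+\int_\Gamma b.
\]
The logarithms vanish on a fixed set of positive $m$-measure, so they are bounded in $L^2(\Omega)$ by Poincar\'e's inequality. Letting $\varepsilon\to0$ shows that $q\equiv0$.

Part (c) is proved in the appendix.
\end{proof}

Below, $B_s$ denotes the disc of radius $s$ about a point $x_0$.

\begin{lemma}\label{lem:interior}
Let $\overline B_{2\tau}\subset\Omega$ and let $E\subset(3\tau/2,2\tau)$ have positive measure. There is a constant $C$, depending only on $\tau$ and $E$, such that
\[
\|z\|_{L^2(B_\tau)}\le C\Bigl(\|L_az\|_{L^1(B_{2\tau})}+\int_{\{|x-x_0|\in E\}}|z|\dx\Bigr)\qquad(z\in\mathcal D).
\]
\end{lemma}

\begin{proof}
For $s\in E$, let $Z\ge0$ solve $-\Delta Z=|L_az|$ in $B_s$ with $Z=|z|$ on $\partial B_s$. Then $(-\Delta+a)(Z\pm z)\ge0$, so $|z|\le Z$. The Poisson kernel of $B_s$ is bounded on $B_\tau\times\partial B_s$, and its Green function is bounded in $L^2(B_s)$, uniformly in the pole and in $s$. Hence
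\[
\|z\|_{L^2(B_\tau)}\le C\bigl(\|L_az\|_{L^1(B_{2\tau})}+\|z\|_{L^1(\partial B_s)}\bigr).
\]
Now integrate over $s\in E$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{An auxiliary set-valued map}

We need coefficients that make the integral in \eqref{eq:incr} nonnegative, and we need to choose them with enough continuity for a fixed point theorem.

\begin{lemma}\label{lem:F}
Let $\theta\in\Theta$. To all $p,z\in C(\Ob)$ with $\|z\|_\infty\le1$ one can assign a nonempty convex set $\mathcal F(p,z)\subset K$ with the following properties.
\begin{enumerate}
\item If $a\in\mathcal F(p,z)$, then $p\,[d(\bar y+z)-d(\bar y)-az]\ge0$ a.e.\ in $\Omega$.
\item If $a\in\mathcal F(p,0)$, then \eqref{eq:prescribed} holds, and \eqref{eq:between} holds a.e.\ in $\{p\ne0\}$.
\item If $p_k\to p$ and $z_k\to z$ uniformly, $a_k\in\mathcal F(p_k,z_k)$ and $a_k\rightharpoonup a$, then $a\in\mathcal F(p,z)$.
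\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x\in\Omega$. For $0<|s|\le1$ and $\pi\ne0$ put
\[
Q(s)=\frac{d(\bar y(x)+s)-d(\bar y(x))}s,\qquad
Q_*=\liminf_{s\to0,\ \pi s>0}Q(s),\qquad Q^*=\limsup_{s\to0,\ \pi s<0}Q(s).
\]
These numbers lie in $[0,\Lambda]$. Let $\ell_\pi,r_\pi$ be the values of $\ell_p(x),r_p(x)$ when $p(x)=\pi$. Then $(Q_*,Q^*)=(r_\pi,\ell_\pi)$ for $\pi>0$ and $(Q_*,Q^*)=(\ell_\pi,r_\pi)$ for $\pi<0$. In particular, $Q_*>Q^*$ if and only if $\pi(r_\pi-\ell_\pi)>0$. Define
\[
[t_1,t_2]:=\begin{cases}\{(1-\theta(x))\ell_\pi+\theta(x)r_\pi\}&\text{if }Q_*>Q^*,\\ [Q_*,Q^*]&\text{if }Q_*\le Q^*.\end{cases}
\]
This interval depends only on $x$ and $\sgn\pi$. In both cases,
\begin{equation}\label{eq:t12}
t_1\le Q_*\qquad\text{and}\qquad t_2\ge Q^*.
\end{equation}
For $(\pi,s)\in\R\times[-1,1]$ set
\[
F(x,\pi,s):=\begin{cases}
[0,\Lambda]&\text{if }\pi=0,\\
[t_1,t_2]&\text{if }\pi\ne0,\ s=0,\\
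\{\min(Q(s),t_1)\}&\text{if }\pi s>0,\\
\{\max(Q(s),t_2)\}&\text{if }\pi s<0.
\end{cases}
\]
The graph of $F(x,\cdot,\cdot)$ is closed. This is clear at points with $\pi=0$ or $\pi s\ne0$. At the remaining points it follows from \eqref{eq:t12}, which shows that the last two expressions tend to $t_1$ and $t_2$, respectively, as $s\to0$.

Let $\mathcal F(p,z)$ consist of all $a\in K$ with $a(x)\in F(x,p(x),z(x))$ a.e. This set is convex. It contains $x\mapsto\min F(x,p(x),z(x))$, which is measurable because Dini derivatives of continuous functions are Borel functions. Properties (a) and (b) hold by construction.

In the situation of (c), the closed graph shows that $\liminf a_k(x)$ and $\limsup a_k(x)$ belong to the interval $F(x,p(x),z(x))$ for a.e.\ $x$. The weak limit $a$ lies between these two functions a.e., so $a\in\mathcal F(p,z)$.
\end{proof}

\subsection{Proofs of the results of Section~\ref{sec:main}}

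\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The directions $\xi_a$, $a\in K$, are bounded in $H$. Hence
$z_{a,\rho}:=S(\bar w+\rho\xi_a)-\bar y$ satisfies $\|z_{a,\rho}\|_\infty\le C\rho\le1$ for all $a\in K$ and all small $\rho>0$. By Lemmas~\ref{lem:cont} and \ref{lem:F}, the map
\[
K\ni a\mapsto\mathcal F(p_a,z_{a,\rho})\subset K
\]
has a closed graph and nonempty convex values. By the Kakutani--Fan--Glicksberg theorem \cite{Glicksberg}, every such map on a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

Choose $\rho_k\to0^+$ and corresponding fixed points $a_k$ with $a_k\rightharpoonup a$. Since $T$ is a closed convex cone, $(p_{a_k}+\kappa\bar w,\xi_{a_k})=-\|\xi_{a_k}\|^2$. Formula \eqref{eq:incr} and Lemma~\ref{lem:F}(a) therefore give
\[
J(\bar w+\rho_k\xi_{a_k})-J(\bar w)\le-\rho_k\|\xi_{a_k}\|^2+C\rho_k^2.
\]
As $\xi_{a_k}\to\xi_a$ in $H$ and $J$ is locally Lipschitz, we obtain $J'(\xi_a)\le-\|\xi_a\|^2$.

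By Lemma~\ref{lem:F}(c), $a\in\mathcal F(p_a,0)$. Redefine $a$ as $\ell_{p_a}$ on $\{p_a=0\}$. This changes neither $p_a$ nor $\xi_a$, and Lemma~\ref{lem:F}(b) now gives $a\in\mathcal A_\theta$.

(b) The coefficient found in (a) satisfies $\|\xi_a\|^2\le-J'(\xi_a)\le\sigma\|\xi_a\|$, so $\|\xi_a\|\le\sigma$. This proves (b) and the inequality ``$\ge$'' in \eqref{eq:slope}.

(c) Let $\xi\in T$ with $\|\xi\|\le1$. Put $\delta=S'(\bar w;\xi)$ and $\theta=\1_{\{\delta>0\}}$. Every $a\in\mathcal A_\theta$ has the form $a_\vartheta$ with $\vartheta=\theta$ on $\{p_a(r-\ell)>0\}$. The square bracket in \eqref{eq:dir} vanishes on this set and is nonnegative everywhere. Since $-p_a-\kappa\bar w-\xi_a\in N$, it follows that
\[
-J'(\xi)\le(-p_a-\kappa\bar w,\xi)\le(\xi_a,\xi)\le\|\xi_a\|.
\]
This gives ``$\le$'' in \eqref{eq:slope}, and with it the converse of (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mu}]
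Here $r-\ell=\beta\1_M$. Let $p=p_a$ be an adjoint state with $a=a_\vartheta\in\mathcal A_\theta$. Then
$\mu:=(a_\theta-a)p=(\vartheta-\theta)(\beta p)^-\1_M$ satisfies \eqref{eq:mu1} and \eqref{eq:mu2} with $\zeta=-p-\kappa\bar w$.

Conversely, given $p,\mu,\zeta$, put $\vartheta=\theta+\mu/(\beta p)^-$ on $M\cap\{\beta p<0\}$ and $\vartheta=\theta$ elsewhere. Then $\vartheta\in\Theta$, $a:=a_\vartheta\in\mathcal A_\theta$, and $p=p_a$ is an adjoint state. Now apply Theorem~\ref{thm:main}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
(a) Let $p=p_a$ and $p'=p_{a'}$ be adjoint states, and put $q=p-p'$. Then
\begin{equation}\label{eq:q}
L_aq=(a'-a)p'.
\end{equation}
The right-hand side vanishes a.e.\ outside $M$ by \eqref{eq:between}, and a.e.\ in $\{q=0\}$ by \eqref{eq:level}. Elements of $N$ vanish a.e.\ in $I$, so $q=0$ a.e.\ in $I$. Thus $L_aq=0$ a.e.\ outside $\Sigma$. Lemma~\ref{lem:max}(c) gives $q=0$ a.e.\ in $I^*$. By continuity, $q=0$ on $R$, and consequently
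\begin{equation}\label{eq:same}
(a'-a)p'=0\quad\text{a.e. in }R.
\end{equation}
By Theorem~\ref{thm:main}(b), we may choose $a\in\mathcal A_0$ and $a'\in\mathcal A_1$. On the part of $R\cap\Omega$ where $p(r_p-\ell_p)>0$, we then have $(a'-a)p'=p(r_p-\ell_p)>0$ a.e. By \eqref{eq:same}, this part is a null set.

If \eqref{eq:CQ} holds, the right-hand side of \eqref{eq:q} vanishes a.e., so $q=0$. The sign condition is trivial outside $M$, and hence it holds a.e.\ in $\Omega$.

(b) Suppose that $\beta p(x_0)>0$ for some $x_0\in R\cap\supp M$. All adjoint states agree at $x_0$, and they are equicontinuous by Lemma~\ref{lem:cont} and the compactness of $K$. So there is a connected open neighborhood $V$ of $x_0$ on which $\beta p>0$ for \emph{all} adjoint states $p$.

Choose a closed disc $D\subset V\cap\Omega$ with $|D\cap M|>0$ and $|D|<m(V\cap I^*)$. Let $p$ and $p'$ be adjoint states for $\theta=0$ and $\theta=\1_D$, respectively. By \eqref{eq:prescribed}, their coefficients in $V$ are $\ell$ and $\ell+\beta\1_{D\cap M}$. Hence $q=p-p'$ satisfies
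\[
L_\ell q=\beta p'\1_{D\cap M}\quad\text{a.e. in }V.
\]
The set $V\setminus D$ is connected and meets $I^*$ in positive measure. Therefore $q=0$ in $V\setminus D$ by Lemma~\ref{lem:max}(c). Green's formula for $q$ and $h_\ell$ on a disc slightly larger than $D$ gives $\int_{D\cap M}\beta p'h_\ell\dx=0$. This is impossible, because the integrand is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Put $c:=-\kappa_\Omega d(\bar t)$. Under (U), elements of $N$ are nonnegative and vanish in $I$, and elements of $T$ are nonpositive outside $I$. Since $\bar u=d(\bar t)$ a.e.\ in $M$, every adjoint state satisfies
\begin{equation}\label{eq:plec}
p\le c\quad\text{a.e. in }M.
\end{equation}

\emph{Ad} (a). Here $c\le0$, so the claim is immediate for $\beta>0$. Let $\beta<0$, and take adjoint states $p,p'$ for $\theta\equiv0$ and $\theta\equiv1$. By \eqref{eq:plec}, both $\beta p$ and $\beta p'$ are nonnegative in $M$. Thus \eqref{eq:prescribed} gives $L_\ell p=\bar g=L_rp'$, and
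\[
L_r(p-p')=\beta p\1_M\ge0.
\]
Now $p=p'$ a.e.\ in $I$, and $m(I)>0$ because $\bar w\ne w_b$. Lemma~\ref{lem:max}(b) yields $p=p'$. Hence $p=0$ a.e.\ in $M$, and the sign condition holds.

\smallskip
\emph{Ad} (b). Here $c>0$. We may assume that $\bar w$ is strongly stationary for the given target, with adjoint state $\tilde p=p_{\tilde a}$. Put $\varsigma=\sgn\beta$.

\emph{Step 1: a family of targets.}
Choose a disc $B=B_{3\tau}$ with center $x_0$ and $\overline B\subset P\cap\Omega$. Take $\psi\in C_c^\infty(B)$ and $\phi\in C_c^\infty(B_\tau)$ with values in $[0,1]$, such that $\psi=1$ on $B_{2\tau}$ and $\phi(x_0)=1$. The function $\phi$ will be specified in Step 2. For $s\ge0$ put
\[
p^s:=(1-\psi)\tilde p-\tfrac12\varsigma c\,\psi+s\varsigma\phi,\qquad
a:=\begin{cases}(\ell+r)/2&\text{in }B,\\ \tilde a&\text{in }\Omega\setminus B.\end{cases}
\]
The target $y_\Omega^s:=\bar y+\Delta p^s-ap^s\in L^2(\Omega)$ equals $y_\Omega$ outside $B$, and for this target $p_a=p^s$. Let $J_s$ be the corresponding objective.

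Let $\xi\in T$ and $\delta=S'(\bar w;\xi)$. In $B$ we have $\xi\le0$, $\kappa\bar w=-c$, $p^0\le c$ and $\beta p^0\le0$. Outside $B$ we have $p^0=\tilde p$. For $s=0$, both terms of \eqref{eq:dir} therefore give pointwise nonnegative contributions. Keeping only those from $B_{2\tau}$ and using Lemma~\ref{lem:interior}, we find $c_1>0$, independent of $\phi$ and $\xi$, with
\begin{equation}\label{eq:J0}
J_0'(\xi)\ge\frac c2\|\xi\|_{L^1(B_{2\tau})}+\frac{c|\beta|}4\|\delta\|_{L^1(B_{2\tau})}\ge c_1|\beta|\,\|\delta\|_{L^2(B_\tau)}.
\end{equation}
Formula \eqref{eq:dir} also gives
\begin{equation}\label{eq:Js}
J_s'(\xi)=J_0'(\xi)-s\varsigma\int_\Omega\phi|\xi|\dx-\frac{s|\beta|}2\int_\Omega\phi|\delta|\dx.
\end{equation}

\emph{Step 2: choice of $\phi$.}
Set $c_2=C_0\Lambda(\|p^0\|_{L^2(\Omega)}+c_1)$ and $s_1=c_2+2c$. Choose $\phi$ with $s_1\|\phi\|_{L^2(\Omega)}\le c_1$. Then \eqref{eq:J0} and \eqref{eq:Js} give
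\begin{equation}\label{eq:half}
J_s'(\xi)\ge\tfrac12J_0'(\xi)-s\varsigma\int_\Omega\phi|\xi|\dx\qquad(0\le s\le s_1).
\end{equation}
By \eqref{eq:compare}, any adjoint state $p$ for the target $y_\Omega^{s_1}$ satisfies
\begin{equation}\label{eq:spike}
\varsigma p(x_0)\ge\varsigma p^{s_1}(x_0)-c_2=s_1-\tfrac c2-c_2>c.
\end{equation}

\emph{Step 3: the case $\beta<0$.}
By \eqref{eq:half}, $\bar w$ is B-stationary for $J_{s_1}$. By \eqref{eq:spike}, every adjoint state violates the sign condition near $x_0$. So $y_\Omega^{s_1}$ is the required target.

\emph{Step 4: the case $\beta>0$.}
Now \eqref{eq:spike} contradicts \eqref{eq:plec}. Thus there is no adjoint state for $J_{s_1}$, and $\bar w$ is not B-stationary for $J_{s_1}$. The set of $s\in[0,s_1]$ with $J_s'\ge0$ on $T$ is closed and contains $0$. Its largest element $s_*$ therefore satisfies $s_*<s_1$.

Suppose that $\bar w$ is strongly stationary for $J_{s_*}$. The corresponding adjoint state is nonpositive in $B$, so \eqref{eq:dir} gives $J_{s_*}'(\xi)\ge c\|\xi\|_{L^1(B)}$ for $\xi\in T$. Together with \eqref{eq:half}, this yields
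\[
J_0'(\xi)\le2(1+s_1/c)\,J_{s_*}'(\xi)\qquad(\xi\in T).
\]
By \eqref{eq:J0}, both integrals in \eqref{eq:Js} are bounded by a constant times $J_0'(\xi)$. Hence $J_{s_*+\varepsilon}'\ge(1-C\varepsilon)J_{s_*}'\ge0$ on $T$ for small $\varepsilon>0$. This contradicts the choice of $s_*$. So $y_\Omega^{s_*}$ is the required target.

\smallskip
\emph{Ad} (c). The set $W:=\Ob\setminus R$ is open, and $\bar w=w_b$ a.e.\ in $W$. The function $z=\bar y-\bar t$ vanishes on $\supp M\supset\Sigma$. It satisfies $L_{\hat a}z=\bar w-w^\circ$, where $\hat a\ge0$ is a bounded difference quotient of $d$.

Assume (H1). Let $O$ be a component of $\Ob\setminus\Sigma$ that meets $W$. Then $m(O\cap I)=0$, since otherwise $O\subset R$. So $L_{\hat a}z=w_b-w^\circ\ge0$ in $O$, while $\overline O\setminus O\subset\Sigma$. Lemma~\ref{lem:max}(a) gives $z\ge0$ in $O$. Thus $z$ is a nonnegative supersolution throughout $W$.

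Let $x\in W\cap\supp M$, and let $V\subset W$ be an open neighborhood of $x$ such that $V\cap\Omega$ is connected. The function $z$ has a zero in $V\cap\Omega$, so it vanishes in $V$ by the strong maximum principle \cite[Thm.~8.19]{GT}. We have proved
\begin{equation}\label{eq:cover}
\supp M\subset R\cup P\qquad\text{under (H1)}.
\end{equation}

Assume (H2), and let $Z$ be the open set that it provides. Since $u_b=\bar u=d(\bar t)$ a.e.\ in $M\cap W$, almost every $x\in M\cap W$ belongs to $Z\cap\supp M$. In a disc about such a point, contained in $Z\cap W$, we have $L_{\hat a}z=0$, and $z$ vanishes on a subset of positive measure. By Lemma~\ref{lem:max}(c), $x\in P$.

In both cases $|M\setminus(R\cup P)|=0$, and Theorem~\ref{thm:local}(a) gives the sign condition.

\smallskip
\emph{Ad} (d). Let $p=p_a$ be an adjoint state. By \eqref{eq:cover} and Theorem~\ref{thm:local}(b), $\beta p\le0$ at every point of $\supp M\setminus P$. This set contains $\overline P\setminus P$. In $P$ we have $\bar y=\bar t$, and hence $w_b=\bar w=w^\circ$ a.e. The assumptions on the targets thus give $L_a(-\beta p)=-\beta\bar g\ge0$ a.e.\ in $P$. By Lemma~\ref{lem:max}(a), $\beta p\le0$ in $P$ as well.
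\end{proof}

\subsection{Two examples}

Both examples satisfy (K) and (U), with $\bar t=-1$, $b=1$ and $\kappa=1$. All discs are centered at the origin.

\begin{example}[The left and right derivatives do not suffice]\label{ex:two}
Let $\Omega=B_1$, $\alpha=0$, $d(t)=(t+1)^+-k$, $w_b=(-k,0)$ and $\bar w=(-k,-1)$. Then $\bar y\equiv-1$, $M=\Omega$, $I=\Gamma$, $\ell=0$ and $r=\beta=1$.

Let $h$ be a positive radial solution of $\Delta h=h$ in $\R^2$. Since $1$ and $h$ are linearly independent, there is a smooth radial function $g$ with
\[
\int_\Omega g\dx=2\pi,\qquad\int_\Omega gh\dx=2\pi(h(1)+h'(1)).
\]
Put $y_\Omega=\bar y-g$. The functions $p_\ell$ and $p_r$ are radial and do not depend on $k$. Testing their equations with $1$ and $h$, respectively, shows that both equal $1=-\bar v$ on $\Gamma$. For large $k$, both are at most $k=-\bar u$ in $\Omega$.

Hence all conclusions of \cite[Thm.~2.2]{NS} hold, even with $\mu_-=\mu_+=0$. But $\beta p_\ell>0$ on $\Gamma\subset R\cap\supp M$. By Theorem~\ref{thm:local}(b), $\bar w$ is not B-stationary.
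\end{example}

\begin{example}[Global minimizers that are not strongly stationary]\label{ex:fail}
Let $\Omega=B_4$, $\alpha=1$ and $d(t)=\min\{t,-1\}$, so that $\beta=-1$. Let $E\subset[0,3]$ be a closed set having positive measure in $(3/2,2)$ and in every interval $(0,\varepsilon)$. Choose a smooth $\chi\ge0$ with $|\Delta\chi|\le1/4$ whose zero set is $\{|x|\in E\}\cup\{|x|\ge3\}$.

The control $\bar w=(-1-\Delta\chi,-1)$ has the state $\bar y=\chi-1$. Let $w_b=\bar w$ in $B_3$ and $w_b=0$ elsewhere. With $\psi,\phi$ as in Step 1 above, for $\tau=1$, and with $s>0$, put
\[
p=1+\Delta\chi-\tfrac14\psi-s\phi,\quad a=\tfrac12\1_M,\quad y_\Omega=\bar y+\Delta p-ap,\quad y_\Gamma=-2.
\]
Then $p=p_a$, $p+\bar w=-\frac14\psi-s\phi$ and $p\ge\frac12-s\phi$. The square bracket in \eqref{eq:incr} lies in $[-|z|,0]$ and equals $-|z|/2$ in $M$. For $\bar w+\xi\in U_{ad}$ we therefore have
\begin{multline*}
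J(\bar w+\xi)-J(\bar w)\ge\tfrac12\|\xi\|^2+\tfrac14\|\xi\|_{L^1(B_2)}+\tfrac14\|z\|_{L^1(M)}\\
-s\|\phi\|_{L^2(\Omega)}\|z\|_{L^2(B_1)}.
\end{multline*}
By Lemma~\ref{lem:interior}, there is $c_1>0$ such that the right-hand side is at least $\frac12\|\xi\|^2$ whenever $s\|\phi\|_{L^2(\Omega)}\le c_1$. Then $\bar w$ is the unique global minimizer.

Under this restriction, $\|p\|_{L^2(\Omega)}$ stays bounded while $p(0)\to-\infty$ as $s\to\infty$. For large $s$, \eqref{eq:compare} shows that every adjoint state is negative near $0\in\supp M$. Hence $\bar w$ is not strongly stationary.

For $E=[0,3]$, both (H1) and (H2) hold and $P=B_3$. If $E$ is nowhere dense, then $P=\emptyset$. So some hypothesis on the bounds is needed in Corollary~\ref{cor:exact}.
\end{example}

\section{Conclusions}

For nondecreasing locally Lipschitz nonlinearities and closed convex admissible sets, we have obtained a multiplier rule that needs no constraint qualification. For directionally differentiable nonlinearities, it characterizes B-stationarity and computes the rate of steepest descent. Combined with unique continuation, it gives the sign condition on the accessible set under box constraints. Under (K), (U), $\bar w\ne w_b$ and either (H1) or (H2), it leads to an exact criterion for strong stationarity.

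Two questions remain. Without directional differentiability, we have proved only that the rule is necessary. For bounds that satisfy neither (H1) nor (H2), condition \eqref{eq:CQ} is sufficient for strong stationarity and $P=\emptyset$ is not, and we do not know an exact geometric criterion.

\section*{Appendix}

We use the following theorem of Baratchart, Bourgeois and Leblond \cite[Thm.~4.2]{BBL}.

\smallskip
\emph{Let $D\subset\R^2$ be a bounded simply connected Lipschitz domain, and let $\omega\in W^{1,s}(D)$, $s>2$, have a positive lower bound. Let $U\in H^1(D)$ solve $\operatorname{div}(\omega\nabla U)=0$ with $\partial_\nu U\in L^2(\partial D)$. If $U$ and $\partial_\nu U$ vanish on a common subset of $\partial D$ of positive length, then $U\equiv0$.}

\begin{proof}[Proof of Lemma~\ref{lem:max}\textup{(c)}]
Put $h=h_a$ and $U=q/h$. Then $h^2\nabla U=h\nabla q-q\nabla h$ is divergence free in $O\cap\Omega$. By elliptic regularity, $q\in C^1(O\cap\Omega)$. Since $\Omega$ is Lipschitz and $O$ is connected, $O\cap\Omega$ is connected. It therefore suffices to show that its relatively closed subset
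\[
X:=O\cap\Omega\cap\supp\{q=0\}
\]
is open and nonempty.

Let $x\in X$. We have $\nabla q=0$ a.e.\ in $\Omega\cap\{q=0\}$. By Fubini's theorem, there is a small disc about $x$ on whose boundary $q$ and $\nabla q$ vanish on a common set of positive length. The quoted theorem with $\omega=h^2$ gives $q=0$ in this disc. Thus $X$ is open.

If $q$ vanishes on a subset of $O\cap\Omega$ of positive measure, then $X\ne\emptyset$. Otherwise $q$ vanishes on a subset of $O\cap\Gamma$ of positive length. In suitable coordinates there is then a domain
\[
D=\{s_1<x_1<s_2,\ \gamma(x_1)<x_2<s_3\}\subset\Omega,\qquad\overline D\subset O,
\]
with $\gamma$ Lipschitz and $\max\gamma<s_3$, whose lower side equals $\overline D\cap\Gamma$ and contains a set of zeros of $q$ of positive length. After moving $s_1$ and $s_2$ slightly, we may assume that they are Lebesgue points of the map $s\mapsto(\1_\Omega\partial_1q)(s,\cdot)\in L^2(\R)$.

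Test the equation for $q$ with smooth functions on $\overline D$, multiplied by piecewise linear cutoffs that vanish on the three straight sides, and let the cutoffs tend to $1$. This shows that the weak normal derivative of $q$ on $\partial D$ belongs to $L^2(\partial D)$ and equals $-bq$ on the lower side. Hence $\partial_\nu U\in L^2(\partial D)$, and $U=\partial_\nu U=0$ at almost every zero of $q$ on the lower side. The quoted theorem gives $D\subset X$.
\end{proof}

\end{document}
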